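# A SHORT PROOF OF THE LIMITING SENSITIVITY THEOREM FOR STRICTLY COMPLEMENTARY SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The derivative of the primal central path of a semidefinite program with respect to the right hand side is determined by a pseudo projection matrix. Sturm and Zhang proved that this matrix converges as the barrier parameter $\mu$ tends to zero, provided that the primal-dual Slater condition and the strict complementarity condition hold. We give a short, self-contained proof under the same assumptions. After rescaling by $t=\sqrt{\mu}$, the central solutions become the centers of a family of problems which is still strictly feasible, and block diagonal, at $t=0$. It follows that the pseudo projection has at worst a simple pole in $t$. Being an even function of $t$, it has none. The proof uses no error bounds and no prior knowledge of the limit of the path. It also shows that the pseudo projection is analytic at $\mu=0$, and it recovers the known analyticity of the path itself.

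**Key words:** central path, semidefinite programming, sensitivity analysis, strict complementarity.

**AMS subject classification:** 90C22, 90C31, 90C51.

## 1 Introduction

Interior point methods for semidefinite programming (SDP) follow the central path $(X(\mu),Z(\mu))$ towards the optimal set. The response of $X(\mu)$ to a change in the right hand side of the constraints $Ax=b$ is described by the pseudo projection
$$Q(\mu)=D(\mu)A^{\mathrm T}(AD(\mu)A^{\mathrm T})^{-1}A,$$
where $D(\mu)$ represents the map $W\mapsto X(\mu)WX(\mu)$. In linear programming the corresponding matrix $D$ is diagonal, and such projections are bounded uniformly in $D$; see Stewart [9] and Todd [12]. No such bound holds for the scalings that arise in SDP. Nevertheless, Sturm and Zhang [11, Theorem 4.2] proved that $Q(\mu)$ converges as $\mu\downarrow0$ whenever the primal and the dual have interior solutions and a strictly complementary pair exists.

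Their proof rests on two substantial results. One is the $O(\mu)$ bound of Luo, Sturm and Zhang [6] on the distance from the path to its limit. The other is the theorem of Halická [3] that the path is analytic at $\mu=0$. From these, a block-by-block argument by contradiction shows that $Q(\mu)$ is bounded, and a second block-by-block argument shows that it has only one cluster point. We know of no other proof in the literature.

In this paper we obtain the theorem, under the same assumptions, from the ordinary implicit function theorem and a parity argument. The separate proofs of boundedness and uniqueness disappear. The two results just quoted are not used; they come out as consequences.

The ingredients have a history. Block triangular constraints and the implicit function theorem are the tools of Halická [3], and they were used earlier for linear complementarity problems by Stoer and Wechs [10]. The rescaling by $\sqrt\mu$ is that of Lu and Monteiro [5]. Preiß and Stoer [8] proved that weighted infeasible paths depend analytically on their parameters up to the endpoint under strict complementarity; see also Chua [2]. For certain weighted paths, Halická and Trnovská [4] showed that analyticity in $\sqrt\mu$ improves to analyticity in $\mu$ exactly when the weight is block diagonal. Without strict complementarity, a reparametrization $\mu\mapsto\mu^\rho$ makes the path analytic at its endpoint; see Basu and Mohammad-Nezhad [1] and Mohammad-Nezhad, Sampourmahani and Terlaky [7].

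These works concern the path rather than the projection, and we claim no novelty for the rescaling or for the analyticity of the path. The simplification comes from two observations. First, the rescaled problem at $\mu=0$ has Slater points that can be written down, so no estimates are needed to find a base point for the implicit function theorem. Second, the same rescaling conjugates $Q(\mu)$ to a matrix that is analytic in $\sqrt\mu$, after which convergence is a matter of counting powers.

**Organization of the paper.** Section 2 contains the notation, the assumptions and a textbook lemma on centers. Section 3 recalls the role of the pseudo projection. In Section 4 we prove the theorem and derive its companion results from [11]. Section 5 is a short discussion.

## 2 Semidefinite programming

Let $\mathcal S^{n\times n}$ be the space of real symmetric $n\times n$ matrices, with inner product $X\bullet Z=\operatorname{tr}XZ$ and dimension $N=n(n+1)/2$. We fix an orthonormal basis and write $x=\operatorname{vec}_{\mathcal S}X\in\Re^N$ for the coordinates of $X$, and likewise for other letters. Subspaces of $\Re^N$ are identified with subspaces of $\mathcal S^{n\times n}$.

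For a symmetric matrix $X$, let $D_X$ be the $N\times N$ matrix of the map $W\mapsto XWX$. It is symmetric, and it is positive definite if $X\succ0$. For symmetric $T$ and $V$ we have $D_{TVT}=D_TD_VD_T$.

Given $A\in\Re^{m\times N}$ of full row rank, $b\in\Re^m$ and $c\in\Re^N$, consider the pair
$$(P)\quad\min\{c^{\mathrm T}x\mid Ax=b,\ X\succeq0\},\qquad (D)\quad\max\{b^{\mathrm T}y\mid A^{\mathrm T}y+z=c,\ Z\succeq0\}.$$
Our hypotheses are those of [11].

**Assumption 1** (Slater condition) *There are primal and dual feasible matrices $X^\circ\succ0$ and $Z^\circ\succ0$.*

**Assumption 2** (Strict complementarity) *There are primal and dual feasible matrices $\bar X$ and $\bar Z$ with $\bar X\bar Z=0$ and $\bar X+\bar Z\succ0$.*

For $E,F\in\mathcal S^{n\times n}$, we call $X$ a *center* of the triple $(A,E,F)$ if
$$X\succ0,\qquad X-E\in\operatorname{Ker}A,\qquad X^{-1}-F\in\operatorname{Img}A^{\mathrm T}.\tag{2.1}$$
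The following facts are standard. We include the proof for completeness.

**Lemma 2.1** *Let $A$ have full row rank.*

1. *The triple $(A,E,F)$ has at most one center. It has one if each of $E+\operatorname{Ker}A$ and $F+\operatorname{Img}A^{\mathrm T}$ contains a positive definite matrix.*
2. *If a triple has a center, then so do all nearby triples, and the center is an analytic function of the triple.*

**Proof.** The centers are the stationary points of the strictly convex function $\phi(X)=F\bullet X-\log\det X$ on the positive definite part of $E+\operatorname{Ker}A$. This gives uniqueness. Adding an element of $\operatorname{Img}A^{\mathrm T}$ to $F$ changes $\phi$ only by a constant on this set, so for existence we may suppose $F\succeq\epsilon I$ with $\epsilon>0$. Then $\phi(X)\ge\sum_i(\epsilon\lambda_i-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $X$. Hence the sublevel sets are compact, and a minimizer exists.

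For the second part, write (2.1) as $A(x-e)=0$ and $\operatorname{vec}_{\mathcal S}(X^{-1})-f-A^{\mathrm T}u=0$. The derivative with respect to $(x,u)$ is
$$(w,h)\mapsto(Aw,\ -D_X^{-1}w-A^{\mathrm T}h).$$
If this vanishes, then $w^{\mathrm T}D_X^{-1}w=-(Aw)^{\mathrm T}h=0$, so $w=0$ and then $h=0$. The analytic implicit function theorem therefore applies. **Q.E.D.**

## 3 Sensitivity on the central path

For $\mu>0$, the central solution is the feasible pair satisfying $X(\mu)Z(\mu)=\mu I$. Equivalently, $X(\mu)$ is the center of $(A,X_{\rm LS},C/\mu)$, where $x_{\rm LS}=A^{\mathrm T}(AA^{\mathrm T})^{-1}b$, and $Z(\mu)=\mu X(\mu)^{-1}$. By Assumption 1 and Lemma 2.1, it exists, is unique, and depends analytically on $(b,\mu)$.

For a positive definite matrix $D$ of order $N$, let
$$Q(A,D):=DA^{\mathrm T}(ADA^{\mathrm T})^{-1}A.$$
This is the projection onto $\operatorname{Img}DA^{\mathrm T}$ along $\operatorname{Ker}A$. If $R$ is invertible and $S$ is symmetric and invertible, then substitution gives
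$$Q(RA,D)=Q(A,D),\qquad Q(A,SDS)=S\,Q(AS,D)\,S^{-1}.\tag{3.1}$$

On the central path we write $D(\mu):=D_{X(\mu)}$ and $Q(\mu):=Q(A,D(\mu))$. Differentiating the center conditions with respect to $b$ shows that the Jacobian $J=\partial x/\partial b^{\mathrm T}$ satisfies $AJ=I$ and has its columns in $\operatorname{Img}D(\mu)A^{\mathrm T}$. Hence, as in [11, (3.10)],
$$\frac{\partial x(b,\mu)}{\partial b^{\mathrm T}}=Q(\mu)A^{\mathrm T}(AA^{\mathrm T})^{-1}.\tag{3.2}$$

## 4 Limiting behavior

From now on $b$ is fixed and Assumptions 1 and 2 hold. Since $\bar X$ and $\bar Z$ commute, an orthogonal change of basis in $\Re^n$ brings them to the form
$$\bar X=\begin{bmatrix}\bar X_{\mathcal B}&0\\0&0\end{bmatrix},\qquad\bar Z=\begin{bmatrix}0&0\\0&\bar Z_{\mathcal N}\end{bmatrix},\qquad\bar X_{\mathcal B}\succ0,\quad\bar Z_{\mathcal N}\succ0.$$
Any symmetric matrix $W$ then has diagonal blocks $W_{\mathcal B}$, $W_{\mathcal N}$ and an upper right block $W_{\mathcal U}$. We choose the orthonormal basis of $\mathcal S^{n\times n}$ so that $w=(w_{\mathcal B},w_{\mathcal U},w_{\mathcal N})$, and we number these three groups of coordinates $1,2,3$. These choices only conjugate $Q(\mu)$ by a fixed orthogonal matrix.

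Row operations on $Ax=b$ affect neither the path $(X(\mu),Z(\mu))$ nor $Q(\mu)$. We may therefore take $A$ in row echelon form, and group its rows according to the location of their pivots:
$$A=\begin{bmatrix}A_{11}&A_{12}&A_{13}\\0&A_{22}&A_{23}\\0&0&A_{33}\end{bmatrix},\qquad\text{each }A_{ii}\text{ of full row rank}.$$
Empty blocks are allowed throughout.

For real $t$, put $T_t=\operatorname{diag}(I,tI)$, partitioned like $\bar X$. Then $S_t:=D_{T_t}=\operatorname{diag}(I,tI,t^2I)$, and
$$S_t\bar x=\bar x,\qquad S_t\bar z=t^2\bar z.\tag{4.1}$$
Define
$$A_t:=\begin{bmatrix}A_{11}&tA_{12}&t^2A_{13}\\0&A_{22}&tA_{23}\\0&0&A_{33}\end{bmatrix}.$$
This matrix has full row rank for every $t$, and $A_0$ is block diagonal. For $t\ne0$, it arises from $AS_t$ by dividing the second block row by $t$ and the third by $t^2$. Thus
$$\operatorname{Ker}A_t=S_t^{-1}\operatorname{Ker}A,\qquad\operatorname{Img}A_t^{\mathrm T}=S_t\operatorname{Img}A^{\mathrm T}\qquad(t\neq0).\tag{4.2}$$
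Finally, for $t\ne0$ *of either sign*, define the rescaled path
$$V(t):=T_t^{-1}X(t^2)T_t^{-1}.$$

**Lemma 4.1** *Under Assumptions 1 and 2, $V(t)$ extends analytically to $t=0$. The matrix $V(0)$ is the center of $(A_0,\bar X,\bar Z)$, and $V_{\mathcal U}(0)=0$.*

**Proof.** Let $t\ne0$. Then $V(t)\succ0$ and $V(t)^{-1}=t^{-2}T_tZ(t^2)T_t$. By (4.1) and (4.2),
$$v(t)-\bar x=S_t^{-1}\big(x(t^2)-\bar x\big)\in\operatorname{Ker}A_t,$$
$$\operatorname{vec}_{\mathcal S}(V(t)^{-1})-\bar z=t^{-2}S_t\big(z(t^2)-\bar z\big)\in\operatorname{Img}A_t^{\mathrm T}.$$
So $V(t)$ is the center of $(A_t,\bar X,\bar Z)$.

This triple also has a center at $t=0$. Indeed, the last block of $A(x^\circ-\bar x)=0$ reads $A_{33}x^\circ_{\mathcal N}=0$, and the first block of $z^\circ-\bar z\in\operatorname{Img}A^{\mathrm T}$ gives $z^\circ_{\mathcal B}\in\operatorname{Img}A_{11}^{\mathrm T}$. Therefore
$$\begin{bmatrix}\bar X_{\mathcal B}&0\\0&X^\circ_{\mathcal N}\end{bmatrix}\in\bar X+\operatorname{Ker}A_0,\qquad\begin{bmatrix}Z^\circ_{\mathcal B}&0\\0&\bar Z_{\mathcal N}\end{bmatrix}\in\bar Z+\operatorname{Img}A_0^{\mathrm T},$$
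and both matrices are positive definite. By Lemma 2.1, the unique center of $(A_t,\bar X,\bar Z)$ exists and is analytic near $t=0$. This is the required extension. The block $V_{\mathcal U}(t)=X_{\mathcal U}(t^2)/t$ is odd in $t$, so it vanishes at $0$. **Q.E.D.**

We can now prove the theorem of Sturm and Zhang.

**Theorem 4.1** *Under Assumptions 1 and 2, $Q(\mu)$ extends analytically to $\mu=0$. In particular, the limit*
$$Q^*:=\lim_{\mu\downarrow0}Q(\mu)$$
*exists.*

**Proof.** Let $\Pi(t):=Q(A_t,D_{V(t)})$. This matrix is analytic near $t=0$, because $A_0$ has full row rank and $V(0)\succ0$. Since $V_{\mathcal U}(0)=0$, the map $W\mapsto V(0)WV(0)$ acts separately on $W_{\mathcal B}$, $W_{\mathcal U}$ and $W_{\mathcal N}$. Thus $D_{V(0)}$ and $A_0$ are both block diagonal, and so is $\Pi(0)$.

For $t\ne0$ we have $D(t^2)=S_tD_{V(t)}S_t$, so (3.1) gives $Q(t^2)=S_t\Pi(t)S_t^{-1}$. Block by block,
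$$Q_{ij}(t^2)=t^{\,i-j}\,\Pi_{ij}(t),\qquad i,j\in\{1,2,3\}.\tag{4.3}$$
Multiply by $t$. A negative power remains only in the block $\Pi_{13}(t)/t$, and $\Pi_{13}(0)=0$. Hence $tQ(t^2)$ extends analytically to $t=0$. It is an odd function of $t$, so its Taylor series has the form $\sum_{k\ge0}t^{2k+1}M_k$. Consequently $Q(\mu)=\sum_{k\ge0}\mu^kM_k$ for all small $\mu>0$. **Q.E.D.**

The main proof is now complete. The remaining limiting results of [11] follow quickly. The first contains their Lemma 4.1.

**Corollary 4.1** *Under Assumptions 1 and 2, the Jacobian (3.2) converges to $Q^*A^{\mathrm T}(AA^{\mathrm T})^{-1}$ as $\mu\downarrow0$. Moreover, $K:=\sup_{0<\mu\le1}\|Q(\mu)\|_2$ is finite, and*
$$\sin\angle(x,D(\mu)A^{\mathrm T}y)\ge1/K$$
*for all $0<\mu\le1$, all $y\ne0$ and all nonzero $x\in\operatorname{Ker}A$.*

**Proof.** The convergence and the finiteness of $K$ follow from Theorem 4.1 and the continuity of $Q(\mu)$ for $\mu>0$. For $w=D(\mu)A^{\mathrm T}y$ and any real $\lambda$ we have $w=Q(\mu)(w-\lambda x)$. Hence $\|w\|_2\le K\min_\lambda\|w-\lambda x\|_2=K\|w\|_2\sin\angle(x,w)$. **Q.E.D.**

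The next result combines Halická's theorem [3], which implies the $O(\mu)$ bound of [6], with Theorem 4.3 of [11]. The *central optimal solutions* $X^*$ and $Z^*$ are the maximizers of $\det X_{\mathcal B}$ and $\det Z_{\mathcal N}$ over the primal and dual optimal sets, respectively.

**Theorem 4.2** *Under Assumptions 1 and 2, $X(\mu)$ and $Z(\mu)$ extend analytically to $\mu=0$, with values $X^*$ and $Z^*$. Furthermore,*
$$x^*=Q^*A^{\mathrm T}(AA^{\mathrm T})^{-1}b,\qquad z^*=(I-Q^*)^{\mathrm T}c.$$

**Proof.** With $\hat T_t=\operatorname{diag}(tI,I)$ we have
$$X(t^2)=T_tV(t)T_t,\qquad Z(t^2)=\hat T_tV(t)^{-1}\hat T_t.$$
Both are analytic at $t=0$ and even in $t$, hence analytic in $\mu=t^2$. Their values at $0$ are $\operatorname{diag}(V_{\mathcal B}(0),0)$ and $\operatorname{diag}(0,V_{\mathcal N}(0)^{-1})$.

A feasible $X$ is optimal if and only if $X\bullet\bar Z=0$, and a feasible $Z$ is optimal if and only if $\bar X\bullet Z=0$. In view of the echelon form of $A$, the optimal sets are
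$$\{\operatorname{diag}(W,0)\succeq0\mid W-\bar X_{\mathcal B}\in\operatorname{Ker}A_{11}\},\qquad\{\operatorname{diag}(0,W)\succeq0\mid W-\bar Z_{\mathcal N}\in\operatorname{Img}A_{33}^{\mathrm T}\}.$$
The first and third blocks of the center conditions for $V(0)$ say that $X(0)$ and $Z(0)$ belong to these sets, and that $V_{\mathcal B}(0)^{-1}\in\operatorname{Img}A_{11}^{\mathrm T}$ and $V_{\mathcal N}(0)\in\operatorname{Ker}A_{33}$. These are the optimality conditions for maximizing $\log\det W$ over the two sets. So $X(0)=X^*$ and $Z(0)=Z^*$.

For the formulas we argue as in [11], omitting the argument $\mu>0$. Differentiating $Z=\mu X^{-1}$ with respect to $\mu$ gives $x=\mu\dot x+D\dot z$, where $\dot x\in\operatorname{Ker}A$ and $\dot z\in\operatorname{Img}A^{\mathrm T}$. Thus $Qx=D\dot z=x-\mu\dot x$. Since $Q^{\mathrm T}=D^{-1}QD$ and $Dz=\mu x$, we also get $Q^{\mathrm T}z=\mu\dot z$. Now $Q$ annihilates $x_{\rm LS}-x\in\operatorname{Ker}A$, and $(I-Q)^{\mathrm T}$ annihilates $c-z\in\operatorname{Img}A^{\mathrm T}$. Therefore
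$$Qx_{\rm LS}=x-\mu\dot x,\qquad(I-Q)^{\mathrm T}c=z-\mu\dot z.$$
The derivatives are bounded near $0$, so letting $\mu\downarrow0$ finishes the proof. **Q.E.D.**

## 5 Discussion

Each assumption has one task in the proof. Strict complementarity supplies the scaling (4.1), with positive definite blocks $\bar X_{\mathcal B}$ and $\bar Z_{\mathcal N}$. The Slater points supply the two missing diagonal blocks in Lemma 4.1. The proof also identifies the limit. By (4.3), $Q^*$ is block upper triangular, and for $i\le j$ its block $Q^*_{ij}$ is the coefficient of $t^{j-i}$ in the Taylor series of $\Pi_{ij}(t)$.

Analyticity of the rescaled matrix $V(t)$ would not be enough without the symmetry in $t$. This is visible in the example at the end of Section 3 of [11]. In our notation, $n=2$, the matrix $A$ reads off the entries $W_{12}$ and $W_{22}$, and
$$X_t=T_t\begin{bmatrix}2&-1\\-1&1\end{bmatrix}T_t.$$
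The rescaled matrix is constant, but $X_t$ is not even in $t$. The projection $Q(A,D_{X_t})$ replaces the entry $W_{11}$ by $-2W_{12}/t-W_{22}/t^2$, so it is unbounded. The central path avoids this behavior because it is a function of $t^2$.

Finally, our results concern a fixed right hand side, as does the theorem of Sturm and Zhang. The partition into blocks may change with $b$, and Example 2 of [11] shows that the central optimal solution can be discontinuous in $b$. We make no claim that the bound in Corollary 4.1 is uniform in $b$.
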